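\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\Cz}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{{\mathrm d}}
\numberwithin{equation}{section}

\begin{document}

\title[The sharp WED rate in fractional Sobolev norms]
{Controlled gradient flows: the sharp rate of the Weighted Energy-Dissipation method\\ in fractional Sobolev norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Weighted Energy-Dissipation approximation of a controlled gradient flow in a Hilbert space. The energy is $\kappa$-convex, the initial datum lies in the domain of its subdifferential, and the controls are bounded in $L^2$. For $0<\sigma<1$, the error in $H^\sigma$ in time is known to be $O(\eps^{(1-\sigma)/2})$. We show that this bound can be improved by exactly the factor $|\log\eps|^{-\sigma/2}$. The matching lower bound holds for one strongly convex energy on an infinite-dimensional space, with controls depending on $\eps$. On compact sets of controls the $O$ becomes an $o$, and no further gain is possible in general, even for a single continuous control. This also gives the sharp rate for the values of optimal control problems with compact control set and $H^\sigma$-Lipschitz target.
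\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the accuracy of a variational approximation of the optimal control problem
\begin{equation}\label{P}
\min\{J(y,u)\ :\ u\in U,\ y=S(u)\}. \tag{$\mathcal P$}
\end{equation}
Here $H$ is a Hilbert space, $U$ is a compact subset of $L^2(0,T;H)$, and $J$ is a {\it target functional}. The {\it state} $y=S(u)$ solves
\begin{equation}\label{GF}
\dot y+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y^0,
\end{equation}
where the energy $\phi$ is $\kappa$-convex and lower semicontinuous, and $y^0\in D(\partial\phi)$.

The {\it Weighted Energy-Dissipation} (WED) method replaces $S(u)$ by the minimizer $y^u_\eps$ of
$$
W_\eps(y,u)=\int_0^Te^{-t/\eps}\Big(\frac\eps2\|\dot y\|^2+\phi(y)-(u,y)\Big)\,\d t
$$
among all $y\in H^1(0,T;H)$ with $y(0)=y^0$. This minimizer solves
\begin{equation}\label{EL}
-\eps\ddot y+\dot y+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y^0,\quad \dot y(T)=0.
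\end{equation}
Functionals of this kind were used by Ilmanen \cite{Il} for mean curvature flow and by Mielke and Ortiz \cite{MO} for dissipative systems. The theory for \eqref{GF} is due to Mielke and Stefanelli \cite{MS}, and metric spaces are treated in \cite{GQ,RSSS}.

Fukao, Stefanelli, and Voso \cite{FSV} brought the method to optimal control. They introduced the bilevel problem
\begin{equation}\label{Pe}
\min\{J(y,u)\ :\ u\in U,\ y=y^u_\eps\} \tag{$\mathcal P_\eps$}
\end{equation}
and its penalized version
\begin{equation}\label{Pel}
\min\Big\{J(y,u)+\frac1\lambda\big(W_\eps(y,u)-W_\eps(y^u_\eps,u)\big)\ :\ u\in U,\ y(0)=y^0\Big\}, \tag{$\mathcal P_{\eps\lambda}$}
\end{equation}
and proved their $\Gamma$-convergence to \eqref{P}, with $\lambda$ suitably coupled to $\eps$ in the second case. Their targets are upper semicontinuous in $H^\sigma(0,T;H)$ for some $\sigma\in(0,1)$. The limit $\eps\to0$ rests on the estimate
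\begin{equation}\label{old}
\|y^u_\eps-S(u)\|_{H^\sigma(0,T;H)}\le c\,\eps^{(1-\sigma)/2},
\end{equation}
see the proof of \cite[Lemma~3.4]{FSV}. It comes from interpolating between an error of order $\eps^{1/2}$ in the uniform norm and a bound in $H^1$. These rates go back to \cite{MS}, where sharpness is also discussed on the scale of powers of $\eps$.

Our aim is to find how far \eqref{old} can be improved. We prove that the exact worst-case order, for controls bounded in $L^2(0,T;H)$, is
\begin{equation}\label{rate}
r_\sigma(\eps):=\frac{\eps^{(1-\sigma)/2}}{|\log\eps|^{\sigma/2}}.
\end{equation}
The upper bound holds for all data as above (Theorem~\ref{upper}), so the order in \eqref{old} is never attained. The lower bound holds for one strongly convex energy on a separable Hilbert space (Theorem~\ref{lower}). On a compact set of controls the error is $o(r_\sigma(\eps))$, and the $o$ may be arbitrarily slow. The same is true of the error in the optimal value of \eqref{Pe} for $H^\sigma$-Lipschitz targets, and no choice of $\lambda$ in \eqref{Pel} gives a better general rate (Theorem~\ref{control}). We also find that $r_\sigma(\|u-v\|^2_{L^2})$ is the best general modulus of continuity of $S:L^2\to H^\sigma$ on bounded sets.

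The rate \eqref{rate} is a nonlinear effect: quadratic energies give a larger exponent (Remark~\ref{quadratic}). To reach the order in \eqref{old}, an error of size $\eps^{1/2}$ would have to oscillate with frequency $\eps^{-1/2}$ without being damped. A convex energy can make the error turn in this way, but only if the trajectories themselves oscillate on all time scales between $\eps$ and the period of rotation. There are about $|\log\eps|$ dyadic scales in this range, and they must share a bounded $H^1$ norm. This lowers the frequency to $(\eps|\log\eps|)^{-1/2}$.

Some of our tools have a history. Singular perturbations were studied by interpolation in \cite{BS}, and fractional time regularity for evolution inequalities in \cite{Sa}. The closest precedent for our example that we know of is due to Sharifnassab and Golestani \cite{SG}. They use a convex function with rotating level sets to show that the state need not depend in a Lipschitz way, in the uniform norm, on the primitive of the forcing. We recover an energy from prescribed subgradients as a supremum of affine functions, as in Rockafellar's work \cite{Ro}. To our knowledge, the logarithmic gain and the construction that attains it are new.

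The results are stated in Section~\ref{statement}, and Section~\ref{lemmas} contains the preliminary lemmas. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:control} deals with the control problems.

\section{Statement of main results}\label{statement}

We fix $\sigma\in(0,1)$ throughout and work under the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $H$ is a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $T>0$.
\item[\textbf{(A2)}] $\phi:H\to(-\infty,\infty]$ is proper and lower semicontinuous, the function $\psi=\phi-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\in\Rz$, and $y^0\in D(\partial\phi)$.
\end{itemize}
As usual, $\partial\phi(y)=\partial\psi(y)+\kappa y$. We abbreviate $L^2(0,T;H)$ to $L^2$, and similarly for other spaces. The norm of $H^\sigma$ is
\begin{equation}\label{norm}
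\|w\|_{H^\sigma}^2=\|w\|_{L^2}^2+2\int_0^T\frac{\Omega_w(h)}{h^{1+2\sigma}}\,\d h,
\qquad
\Omega_w(h)=\int_0^{T-h}\|w(t+h)-w(t)\|^2\,\d t.
\end{equation}
We set $y^u_0=S(u)$, and terms carrying a positive power of $\eps$ are omitted when $\eps=0$. The following facts are proved in \cite{Br} for $\eps=0$ and in \cite{MS} for $\eps>0$, see also \cite[Proposition~2.1]{FSV}.

\begin{proposition}[Maximal regularity]\label{known}
Assume {\rm (A1)--(A2)}. There is $\eps_0>0$ such that, for all $u\in L^2$ and $\eps\in(0,\eps_0)$, problem \eqref{GF} has a unique solution $S(u)\in H^1$ and $W_\eps(\cdot,u)$ has a unique minimizer $y^u_\eps$. The latter is the unique solution of \eqref{EL} in $H^2$. Let $\eta^u_\eps=u+\eps\ddot y^u_\eps-\dot y^u_\eps$. For every $R>0$ there is $M>0$ such that
\begin{equation}\label{maxreg}
\eps^{1/2}\|\dot y^u_\eps\|_{L^\infty}+\|y^u_\eps\|_{H^1}+\|\eta^u_\eps\|_{L^2}\le M
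\end{equation}
whenever $\eps\in[0,\eps_0)$ and $\|u\|_{L^2}\le R$.
\end{proposition}

Our first result improves \eqref{old}, and allows the two controls to differ.

\begin{theorem}[Upper bounds]\label{upper}
Assume {\rm (A1)--(A2)}.
\begin{enumerate}
\item[\rm i)] Let $\eps\in[0,\eps_0)$ and $\|u\|_{L^2},\|v\|_{L^2}\le R$, and suppose that $\delta:=\eps+\|u-v\|_{L^2}^2$ belongs to $(0,1/2]$. Then
$$
\|y^u_\eps-S(v)\|_{H^\sigma}\le c\,r_\sigma(\delta),
$$
where $c$ depends only on $T$, $\kappa$, $\sigma$, and the constant $M$ in \eqref{maxreg}.
\item[\rm ii)] If $U\subset L^2$ is nonempty and compact, then
$$
\sup_{u\in U}\|y^u_\eps-S(u)\|_{H^\sigma}=o(r_\sigma(\eps))\quad\text{as }\eps\to0.
$$
\end{enumerate}
\end{theorem}

A single energy shows that both statements are optimal. We call $g:(0,1)\to(0,\infty)$ a {\it gauge} if $g(\eps)\to0$ as $\eps\to0$.

\begin{theorem}[Lower bounds]\label{lower}
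For every $T>0$ there are a separable Hilbert space $H$, an energy $\phi$ satisfying {\rm (A2)} with $\kappa=1$ and $y^0=0$, and $c_*>0$ with the following properties.
\begin{enumerate}
\item[\rm i)] For every small $\eps>0$ there is a smooth control $u$ with $\|u\|_{L^\infty}\le1$ and
$$
\|y^u_\eps-S(u)\|_{H^\sigma}\ge c_*\,r_\sigma(\eps).
$$
\item[\rm ii)] For every small $\delta>0$ there are smooth controls $u,v$ with $\|u\|_{L^\infty}\le1$, $\|v\|_{L^\infty}\le1$, $\|u-v\|_{L^2}^2\le\delta$, and
$$
\|S(u)-S(v)\|_{H^\sigma}\ge c_*\,r_\sigma(\delta).
$$
\item[\rm iii)] For every gauge $g$ there is $\bar u\in C^0([0,T];H)$ such that
$$
\limsup_{\eps\to0}\frac{\|y^{\bar u}_\eps-S(\bar u)\|_{H^\sigma}}{g(\eps)\,r_\sigma(\eps)}=\infty.
$$
\end{enumerate}
\end{theorem}

The control in i) and its states take values in a subspace of dimension $O(|\log\eps|)$. We do not determine the best rate in a fixed finite dimension.

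For the control problems we use the assumptions of \cite{FSV}, with upper semicontinuity in $H^\sigma$ replaced by a quantitative condition.
\begin{itemize}
\item[\textbf{(A3)}] $U\subset L^2$ is nonempty and compact. The target $J:H^1\times L^2\to[0,\infty)$ is lower semicontinuous for the weak$\,\times\,$strong topology, and there is $L>0$ such that
$$
|J(y,u)-J(z,u)|\le L\|y-z\|_{H^\sigma}\quad\forall y,z\in H^1,\ u\in L^2.
$$
\end{itemize}
Problems \eqref{P}, \eqref{Pe}, and \eqref{Pel} then have solutions \cite[Theorem~2.2.i]{FSV}. We denote their optimal values by $V$, $V_\eps$, and $V_{\eps\lambda}$.

\begin{theorem}[Optimal control]\label{control}\leavevmode
\begin{enumerate}
\item[\rm i)] Assume {\rm (A1)--(A3)} and let $u_\eps$ be an optimal control for \eqref{Pe}. Then, as $\eps\to0$,
$$
|V-V_\eps|=o(r_\sigma(\eps)),\qquad 0\le J(S(u_\eps),u_\eps)-V=o(r_\sigma(\eps)).
$$
\item[\rm ii)] For the data $H,\phi,y^0$ constructed for Theorem~\ref{lower} and any gauge $g$, there are a segment $U\subset C^0([0,T];H)$ and a convex target $J$ which satisfy {\rm (A3)} and have the following properties. Problems \eqref{P} and \eqref{Pe} have unique optimal controls $\bar u$ and $u_\eps$. Along some sequence $\eps\to0$, each of the quantities
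$$
V-V_\eps,\qquad J(S(u_\eps),u_\eps)-V,\qquad \|u_\eps-\bar u\|_{L^2},\qquad \inf_{\lambda>0}\,(V-V_{\eps\lambda}),
$$
divided by $g(\eps)\,r_\sigma(\eps)$, tends to $+\infty$.
\end{enumerate}
\end{theorem}

\subsection{An example}\label{example}
A linear ODE shows that the logarithm depends on the gradient structure. Take $H=\Cz$, $u=0$, and $y^0=\eps^{1/2}$, and replace $\partial\phi$ by the monotone map $y\mapsto i\omega y$ with $\omega=\eps^{-1/2}$. The solution of \eqref{GF} is $y(t)=\eps^{1/2}e^{-i\omega t}$. The characteristic roots of \eqref{EL} are $r_-=-i\omega-1+O(\eps^{1/2})$ and $r_+=\eps^{-1}-r_-$, and the second one only produces a layer of height $O(\eps)$ at $t=T$. Hence
$$
y(t)-y_\eps(t)=\eps^{1/2}(1-e^{-t})\,e^{-i\omega t}+O(\eps)
$$
uniformly on $[0,T]$. The bounds \eqref{maxreg} hold uniformly in $\eps$. Yet the shifts $h\in[\pi/(2\omega),\pi/\omega]$ in \eqref{norm} show that $\|y-y_\eps\|_{H^\sigma}$ is at least a constant times $\eps^{(1-\sigma)/2}$.

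Monotonicity and \eqref{maxreg} are therefore not enough for Theorem~\ref{upper}. The proof of Theorem~\ref{lower} imitates this rotation as closely as a subdifferential can.

\section{Preliminary lemmas}\label{lemmas}

The first four lemmas concern the setting of Theorem~\ref{upper}.i, and $c$ denotes positive constants with the dependence stated there. We write
$$
y_1=y^u_\eps,\quad y_2=S(v),\quad w=y_1-y_2,\quad \xi_1=\eta^u_\eps-\kappa y_1,\quad \xi_2=\eta^v_0-\kappa y_2.
$$
Then $\xi_i\in\partial\psi(y_i)$ a.e., $\|y_i\|_{H^1}+\|\xi_i\|_{L^2}\le c$, and
\begin{equation}\label{diff}
\dot w+\xi_1-\xi_2=f:=\eps\ddot y_1+u-v-\kappa w,\qquad w(0)=0.
\end{equation}
We begin with the known uniform estimate \cite{FSV,MS} and a shifted version of it.

\begin{lemma}[Residual]\label{residual}
We have $\|w\|_{L^\infty}^2\le c\delta$ and
$$
\Big|\int_0^{T-h}(f(t),w(t+h))\,\d t\Big|\le c\delta\quad\forall h\in[0,T].
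$$
\end{lemma}

\begin{proof}
Test \eqref{diff} with $w$, use the monotonicity of $\partial\psi$, and integrate by parts:
\begin{equation}\label{energy}
\frac12\|w(t)\|^2\le\eps(\dot y_1(t),w(t))-\eps\int_0^t(\dot y_1,\dot w)\,\d s+\int_0^t(u-v-\kappa w,w)\,\d s.
\end{equation}
By \eqref{maxreg}, the first two terms on the right add up to at most $\frac14\|w(t)\|^2+c\eps$. The first claim follows from Young's inequality and the Gronwall lemma. Next,
\begin{align*}
\eps\int_0^{T-h}(\ddot y_1(t),w(t+h))\,\d t&=\eps(\dot y_1(T-h),w(T))-\eps(\dot y_1(0),w(h))\\
&\quad-\eps\int_0^{T-h}(\dot y_1(t),\dot w(t+h))\,\d t.
\end{align*}
The absolute value of the right-hand side is at most $c\eps^{1/2}\delta^{1/2}+c\eps\le c\delta$. The other terms of $f$ contribute at most $\|u-v-\kappa w\|_{L^2}\|w\|_{L^2}\le c\delta$.
\end{proof}

We measure the oscillation of each trajectory at the time scale $h$ by
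$$
B_i(h)=\int_0^{T-h}\big(\xi_i(t+h)-\xi_i(t),\,y_i(t+h)-y_i(t)\big)\,\d t\ge0,
$$
and we put $B=B_1+B_2$.

\begin{lemma}[Summability over scales]\label{scales}
We have $\int_0^TB(h)\,h^{-2}\,\d h\le c$.
\end{lemma}

\begin{proof}
Fix $i$ and extend $y=y_i$ and $\xi=\xi_i$ to even $2T$-periodic functions. The inclusion $\xi\in\partial\psi(y)$ still holds a.e. By monotonicity,
$$
B_i(h)\le\widetilde B(h):=\int_{-T}^T\big(\xi(t+h)-\xi(t),\,y(t+h)-y(t)\big)\,\d t.
$$
For $k\ge1$ let $\nu_k=\pi k/T$, and let $\hat y_k,\hat\xi_k\in H$ be the coefficients of $y,\xi$ with respect to the orthonormal functions $\sqrt{2/T}\cos(\nu_kt)$ on $(0,T)$. Parseval's identity gives
$$
\widetilde B(h)=4\sum_{k\ge1}(1-\cos\nu_kh)\,(\hat\xi_k,\hat y_k),\qquad \sum_{k\ge1}\nu_k^2\|\hat y_k\|^2=\|\dot y\|_{L^2}^2.
$$
Since $\int_0^\infty(1-\cos\nu h)h^{-2}\,\d h=\pi\nu/2$, we conclude that
$$
\int_0^T\frac{B_i(h)}{h^2}\,\d h\le2\pi\sum_{k\ge1}\nu_k\|\hat\xi_k\|\,\|\hat y_k\|\le2\pi\|\xi\|_{L^2}\|\dot y\|_{L^2}.\qedhere
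$$
\end{proof}

The next lemma is the one that uses the gradient structure. It compares the two trajectories at different times.

\begin{lemma}[Increments of the error]\label{increments}
For all $h\in[0,T]$,
$$
\Omega_w(h)\le G(h):=c\,\delta h+2\int_0^hB(r)\,\d r.
$$
\end{lemma}

\begin{proof}
For $i,j\in\{1,2\}$ and a.e. $s,t$, consider the Bregman distances
$$
\beta_{ij}(s,t)=\psi(y_i(s))-\psi(y_j(t))-(\xi_j(t),y_i(s)-y_j(t))\ge0.
$$
The values of $\psi$ cancel in the combination
$$
(\beta_{12}+\beta_{21}-\beta_{11}-\beta_{22})(s,t)=(\xi_1(t)-\xi_2(t),w(s)).
$$
It follows that
\begin{align*}
-(\xi_1(t)-\xi_2(t),w(s))&\le\sum_{i=1}^2\big(\beta_{ii}(s,t)+\beta_{ii}(t,s)\big)\\
&=\sum_{i=1}^2\big(\xi_i(s)-\xi_i(t),\,y_i(s)-y_i(t)\big).
\end{align*}
This holds whenever $s$ and $t$ avoid a fixed null set, so we may take $s=t+r$ and integrate in $t$. By \eqref{diff} and Lemma~\ref{residual},
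\begin{equation}\label{corr}
\int_0^{T-r}(\dot w(t),w(t+r))\,\d t\le c\delta+B(r)\quad\forall r\in[0,T].
\end{equation}
Extend $w$ by zero to negative times. As $w(0)=0$, the extension is absolutely continuous, and
\begin{align}
2\int_0^h\!\!\int_0^{T-r}(\dot w(t),w(t+r))\,\d t\,\d r
&=2\int_0^T(w(s)-w(s-h),w(s))\,\d s\nonumber\\
&=\int_0^T\|w(s)-w(s-h)\|^2\,\d s+\int_{T-h}^T\|w(s)\|^2\,\d s\nonumber\\
&\ge\Omega_w(h).\label{ident}
\end{align}
The claim follows from \eqref{corr} and \eqref{ident}.
\end{proof}

\begin{lemma}[Logarithmic gain]\label{gain}
If $\delta<h\le T$, then $\Omega_w(h)\le c\,h^2/\log(h/\delta)$.
\end{lemma}

\begin{proof}
Let $k\in(0,h]$ and $n=\lceil h/k\rceil$, so that $h/n\le k$ and $n\le2h/k$. Split an increment of length $h$ into $n$ equal ones. Since $G$ is nondecreasing,
$$
\Omega_w(h)\le n^2\,\Omega_w(h/n)\le4h^2\,\frac{G(k)}{k^2}.
$$
We integrate with respect to $\d k/k$ over $(\delta,h)$. By Fubini's theorem,
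$$
\Omega_w(h)\log\frac h\delta\le4h^2\int_\delta^T\frac{G(k)}{k^3}\,\d k\le4h^2\Big(c+\int_0^T\frac{B(r)}{r^2}\,\d r\Big),
$$
and Lemma~\ref{scales} concludes the proof.
\end{proof}

The last two lemmas serve the lower bounds.

\begin{lemma}[A lacunary inequality]\label{trig}
For all $\theta\in\Rz$ and all integers $N\ge1$,
$$
|\sin\theta|\le2^{-N}+\sum_{j=1}^N2^{-j}\big(1-\cos(2^j\theta)\big).
$$
\end{lemma}

\begin{proof}
For every real $x$,
$$
|\sin x|-\tfrac12|\sin2x|=|\sin x|\,(1-|\cos x|)\le1-\cos^2x=\tfrac12(1-\cos2x).
$$
Take $x=2^{j-1}\theta$, multiply by $2^{1-j}$, and sum over $j=1,\dots,N$.
\end{proof}

\begin{lemma}[Comparison]\label{comparison}
Let $\phi$ be convex and $\eps>0$. Let $z_1,z_2\in H^2$ satisfy $-\eps\ddot z_i+\dot z_i+\partial\phi(z_i)\ni u$ a.e., with the same $u$. Then $z=z_1-z_2$ satisfies
$$
\|z\|_{L^\infty}\le\|z(0)\|+2\eps\|\dot z(T)\|.
$$
\end{lemma}

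\begin{proof}
By monotonicity, $m=\|z\|^2/2$ satisfies $\eps\ddot m\ge\dot m$ a.e., so $e^{-t/\eps}\dot m$ is nondecreasing. If $\dot m(T)\le0$, then $m$ is nonincreasing and we are done. Otherwise let $t_0$ be the first time at which $\dot m\ge0$. Then $m$ is nonincreasing on $[0,t_0]$ and nondecreasing on $[t_0,T]$, so it suffices to estimate $z(T)$. Integrating over $(t_0,T)$ we get
$$
m(T)\le m(t_0)+\eps\dot m(T)\le m(0)+\eps\dot m(T).
$$
Hence $\|z(T)\|^2\le\|z(0)\|^2+2\eps\|z(T)\|\,\|\dot z(T)\|$, which implies the claim.
\end{proof}

\section{Upper bounds: proof of Theorem \ref{upper}}\label{sec:upper}

\subsection{Proof of Theorem \ref{upper}.i}
Let $\Lambda=|\log\delta|$ and assume $w\ne0$. For all $h$ we have $\Omega_w(h)\le ch^2$ and $\Omega_w(h)\le4\|w\|_{L^2}^2$. For $h\ge\delta^{3/4}$, Lemma~\ref{gain} also gives $\Omega_w(h)\le ch^2/\Lambda$. Therefore
$$
\int_0^T\frac{\Omega_w(h)}{h^{1+2\sigma}}\,\d h\le c\int_0^{\delta^{3/4}}h^{1-2\sigma}\,\d h+c\int_0^\infty\min\Big\{\frac{h^2}{\Lambda},\|w\|_{L^2}^2\Big\}\frac{\d h}{h^{1+2\sigma}}.
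$$
Splitting the last integral at $h=\Lambda^{1/2}\|w\|_{L^2}$, we obtain
\begin{equation}\label{master}
\|w\|_{H^\sigma}\le\|w\|_{L^2}+c\,\delta^{3(1-\sigma)/4}+c\,\|w\|_{L^2}^{1-\sigma}\,|\log\delta|^{-\sigma/2}.
\end{equation}
By Lemma~\ref{residual}, $\|w\|_{L^2}\le c\delta^{1/2}$. Thus each term on the right is at most $c\,r_\sigma(\delta)$ for $\delta\in(0,1/2]$. Note that the first two terms are $o(r_\sigma(\delta))$ as $\delta\to0$.

\subsection{Proof of Theorem \ref{upper}.ii}
Let $\eps_n\to0$ and $u_n\in U$, and set
$$
y_n=y^{u_n}_{\eps_n},\qquad z_n=S(u_n),\qquad w_n=y_n-z_n.
$$
In view of \eqref{master}, it suffices to show that $\|w_n\|_{L^2}^2=o(\eps_n)$ along a subsequence. By compactness we may assume $u_n\to u$ in $L^2$. Lemma~\ref{residual} and \eqref{maxreg} show that $z_n\to z:=S(u)$ and $w_n\to0$, uniformly and weakly in $H^1$.

The chain rule \cite[Lemme~3.3]{Br}, applied to $\psi$, gives
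$$
\|\dot z_n\|_{L^2}^2=\phi(y^0)-\phi(z_n(T))+\int_0^T(u_n,\dot z_n)\,\d t,
$$
and the same identity holds for $z$ and $u$. As $\phi$ is lower semicontinuous, $\limsup_n\|\dot z_n\|_{L^2}\le\|\dot z\|_{L^2}$. Hence $\dot z_n\to\dot z$ strongly in $L^2$. The uniformly bounded functions $\theta_n(t)=\int_0^t(\dot z_n,\dot w_n)\,\d s$ therefore tend to zero pointwise, and so in $L^1(0,T)$.

Since $(\dot y_n,\dot w_n)\ge(\dot z_n,\dot w_n)$, inequality \eqref{energy} yields
$$
\frac14\|w_n(t)\|^2\le\eps_n^2\|\dot y_n(t)\|^2+\eps_n|\theta_n(t)|+|\kappa|\int_0^t\|w_n\|^2\,\d s.
$$
The Gronwall lemma, applied to $t\mapsto\int_0^t\|w_n\|^2\,\d s$, gives
$$
\|w_n\|_{L^2}^2\le c\,\eps_n^2+c\,\eps_n\|\theta_n\|_{L^1(0,T)}=o(\eps_n),
$$
as required.

\begin{remark}\label{quadratic}
Let $\partial\phi=Q$ be linear, self-adjoint, and nonnegative, and take $\kappa=0$. Then \eqref{diff} and Lemma~\ref{residual} give
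$$
\Big|\int_0^{T-r}(Qw(t),w(t+r))\,\d t\Big|\le\int_0^T(Qw,w)\,\d t\le c\delta,
$$
so $B$ can be dropped from \eqref{corr}. Hence $\Omega_w(h)\le c\min\{h^2,\delta h\}$ and
$$
\|w\|_{H^\sigma}\le c\,\delta^{\min\{1/2,\,1-\sigma\}},
$$
with an additional factor $|\log\delta|^{1/2}$ if $\sigma=1/2$. This exponent exceeds $(1-\sigma)/2$, so no such energy can prove Theorem~\ref{lower}.
\end{remark}

\section{Lower bounds: proof of Theorem \ref{lower}}\label{sec:lower}

We first build a finite-dimensional example for each small $\eps$, and then take a direct sum. In this section, constants and smallness conditions depend only on $T$ and $\sigma$.

\subsection{Two rotating orbits}\label{orbits}
For small $\eps>0$ set
$$
N=\Big\lceil\frac12\log_2\frac1\eps\Big\rceil,\qquad \omega=(N\eps)^{-1/2},\qquad \rho=\frac{\eps^{1/2}}2,\qquad \gamma=\frac{1-e^{-T/2}}4.
$$
Then
\begin{equation}\label{param}
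\omega\le2^N,\qquad \eps\,2^N\omega\le2,\qquad N\omega^2\rho^2=\frac14,\qquad \rho\,\omega^\sigma\ge\frac12\,r_\sigma(\eps).
\end{equation}
Let $E_\eps=\Cz^{N+2}$, with the real scalar product $(x,z)=\operatorname{Re}\sum_j\bar x_jz_j$ and coordinates labeled $0,1,\dots,N,*$. Let $A$ be the diagonal matrix with entries $i\omega_j$, where
$$
\omega_j=2^j\omega\quad(0\le j\le N),\qquad\omega_*=1/\eps.
$$
The maps $e^{tA}$ form a group of isometries. We define two points $a,b$ and two vectors $p,q$ by the following table.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & j=0 & 1\le j\le N & j=*\\ \hline
a_j & \rho & \gamma2^{-j}\rho & \eps(2+2\eps+2i)\\
b_j & 0 & \gamma2^{-j}\rho & \eps(1+2\eps+2i)\\
p_j & 0 & \omega\rho/\gamma+\eps\omega_j^2b_j & a_*/(2\eps)\\
q_j & (1+i\omega)\rho & \omega\rho/\gamma & 0
\end{array}
$$
The orbit $e^{tA}a$ will solve the inclusion in \eqref{GF}, and $e^{tA}b$ the one in \eqref{EL}. Coordinate $0$ carries their difference, of size $\rho$ and frequency $\omega$. Coordinates $1,\dots,N$ make the rotation of this difference compatible with convexity. Coordinate $*$ oscillates on the time scale $\eps$, where the two equations differ at leading order, and keeps the orbits apart.

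The table is chosen so that
\begin{equation}\label{balance}
(I+A)a+p=(I+A-\eps A^2)b+q.
\end{equation}
This is immediate in the coordinates $0,\dots,N$. In coordinate $*$, both sides equal $a_*b_*/(2\eps^2)$. For $0\le j\le N$, the $j$-th entries of $Aa$, $Ab$, $p$, and $q$ are bounded by $c\,\omega\rho$, because $\eps\omega_j\le2$. Their $*$-entries are bounded by $c$. By \eqref{param} and $\sum_{j\ge1}4^{-j}=1/3$, for small $\eps$ we have
\begin{equation}\label{sizes}
\|Aa\|+\|Ab\|+\|p\|+\|q\|\le c,\qquad \|a\|\le(1+\gamma)\rho,\qquad\|b\|\le\gamma\rho.
\end{equation}

\subsection{The energy}\label{theenergy}
We claim that, for all $t\in\Rz$,
\begin{gather}
(p,e^{tA}a-a)\le0,\qquad (q,e^{tA}b-b)\le0,\label{same}\\
(p,e^{tA}b-a)\le-2\rho^2,\qquad (q,e^{tA}a-b)\le2\rho^2.\label{cross}
\end{gather}
The inequalities \eqref{same} hold because all products $\bar p_ja_j$ and $\bar q_jb_j$ are real and nonnegative. In the first inequality of \eqref{cross}, the coordinates $0,\dots,N$ give nonpositive contributions. Coordinate $*$ contributes at most
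$$
\frac{|a_*|\,(|b_*|-|a_*|)}{2\eps}\le\frac{|b_*|^2-|a_*|^2}{4\eps}=-\frac{\eps(3+4\eps)}4\le-\frac\eps2=-2\rho^2.
$$
For the second inequality, put $\theta=\omega t$. Lemma~\ref{trig} and \eqref{param} give
\begin{align*}
(q,e^{tA}a-b)&=\rho^2\cos\theta+\omega\rho^2\Big(\sin\theta-\sum_{j=1}^N2^{-j}\big(1-\cos(2^j\theta)\big)\Big)\\
&\le\rho^2+\omega\rho^2\,2^{-N}\le2\rho^2.
\end{align*}
This proves the claim. Now define
\begin{equation}\label{defpsi}
\Psi(x)=\sup_{t\in\Rz}\,\max\big\{2\rho^2+(p,e^{tA}x-a),\ (q,e^{tA}x-b)\big\}.
\end{equation}
This function is convex, Lipschitz continuous, and invariant under the group $e^{tA}$. By \eqref{same}--\eqref{cross}, $\Psi(a)=2\rho^2$ and $\Psi(b)=0$. The two affine functions with $t=0$ therefore support $\Psi$ at $a$ and at $b$, respectively. By invariance,
\begin{equation}\label{subgr}
e^{tA}p\in\partial\Psi(e^{tA}a),\qquad e^{tA}q\in\partial\Psi(e^{tA}b)\qquad\forall t\in\Rz.
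\end{equation}
Moreover, $s^{-1}\int_0^se^{tA}x\,\d t\to0$ as $s\to\infty$. Jensen's inequality thus gives $\Psi(0)\le\Psi(x)$ for all $x$. We set
$$
\phi_{1,\eps}(x)=\Psi(x)-\Psi(0)+\frac12\|x\|^2,\qquad u_{1,\eps}(t)=e^{tA}\big((I+A)a+p\big).
$$
The energy $\phi_{1,\eps}$ is $1$-convex and nonnegative, and it vanishes at $0$. By \eqref{sizes}, $\|u_{1,\eps}\|_{L^\infty}\le c$. For this energy and control, \eqref{balance} and \eqref{subgr} show that $e^{tA}a$ solves the inclusion in \eqref{GF} and that $e^{tA}b$ solves the inclusion in \eqref{EL}.

\subsection{The error}\label{theerror}
It remains to account for the boundary conditions. Let $y$ and $z$ solve \eqref{GF} and \eqref{EL}, respectively, with energy $\phi_{1,\eps}$, control $u_{1,\eps}$, and $y^0=0$. By $1$-convexity and Lemma~\ref{comparison},
\begin{equation}\label{track}
\|y(t)-e^{tA}a\|\le e^{-t}\|a\|,\qquad\|z(t)-e^{tA}b\|\le\|b\|+2\eps\|Ab\|.
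\end{equation}
Let $w=y-z$ and let $w_0$ be its coordinate $0$. Recall that $e^{-T/2}=1-4\gamma$. For $t\in[T/2,T]$ and small $\eps$, \eqref{sizes} and \eqref{track} give
$$
|w_0(t)-\rho e^{i\omega t}|\le(e^{-T/2}+2\gamma)\rho+c\eps\le(1-\gamma)\rho.
$$
Suppose that $|\omega h-\pi|\le\gamma$. Then $|e^{i\omega h}-1|\ge2-\gamma$, and $h\le4/\omega\le T/4$ for small $\eps$. For $t\in[T/2,3T/4]$ we deduce
$$
|w_0(t+h)-w_0(t)|\ge(2-\gamma)\rho-2(1-\gamma)\rho=\gamma\rho.
$$
Thus $\Omega_w(h)\ge T\gamma^2\rho^2/4$ on an interval of length $2\gamma/\omega$ contained in $(0,4/\omega]$. Inserting this in \eqref{norm} and using \eqref{param}, we find $c_0>0$ such that
\begin{equation}\label{block}
\|y-z\|_{H^\sigma}\ge2c_0\,\rho\,\omega^\sigma\ge c_0\,r_\sigma(\eps).
\end{equation}

\subsection{A variant with two controls}\label{variant}
Change the table by setting
$$
a_*=b_*=p_*=0,\qquad p_0=2\rho,\qquad p_j=q_j\quad(1\le j\le N).
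$$
The bounds \eqref{sizes} and \eqref{same}, and the second inequality in \eqref{cross}, hold as before. The first inequality in \eqref{cross} holds because coordinate $0$ now contributes $-2\rho^2$. Formula \eqref{defpsi} therefore gives a second energy $\phi_{2,\eps}$, again $1$-convex, nonnegative, and zero at $0$. By \eqref{subgr}, the orbits $e^{tA}a$ and $e^{tA}b$ solve the inclusion in \eqref{GF} with the controls
$$
u_{2,\eps}(t)=e^{tA}\big((I+A)a+p\big),\qquad v_{2,\eps}(t)=e^{tA}\big((I+A)b+q\big).
$$
These are bounded by $c$ and differ only in coordinate $0$, with
$$
\|u_{2,\eps}(t)-v_{2,\eps}(t)\|=2\rho=\eps^{1/2}.
$$
Let $y$ and $z$ be the corresponding solutions of \eqref{GF} with $y^0=0$. By $1$-convexity they satisfy \eqref{track}, and hence \eqref{block}.

\subsection{The direct sum}\label{sum}
Choose $n_0$ so that the constructions above apply to $\eps=1/n$ for all $n\ge n_0$. For each triple of integers $\iota=(m,n,k)$ with $m\in\{1,2\}$, $n\ge n_0$, and $k\ge1$, let
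$$
H_\iota=E_{1/n},\qquad\phi_\iota(x)=4^{-k}\phi_{m,1/n}(2^kx).
$$
If a control and a state solve \eqref{GF} or \eqref{EL} for $\phi_{m,1/n}$ with $y^0=0$, then their multiples by $2^{-k}$ solve the same problem for $\phi_\iota$. We define
$$
H=\bigoplus_\iota H_\iota,\qquad\phi(x)=\sum_\iota\phi_\iota(x_\iota),\qquad y^0=0.
$$
The function $\phi-\frac12\|\cdot\|^2$ is a sum of nonnegative, continuous, convex functions vanishing at $0$. Hence $0\in\partial\phi(0)$, and (A2) holds with $\kappa=1$.

If $\eta\in\partial\phi(x)$, then $\eta_\iota\in\partial\phi_\iota(x_\iota)$, as one sees by varying a single component. So for every $\eps\in[0,\eps_0)$, the component $\iota$ of $y^u_\eps$ solves the problem in $H_\iota$ with control $u_\iota$. That problem has only one solution, by monotonicity if $\eps=0$ and by Lemma~\ref{comparison} if $\eps>0$. In particular, the component $\iota$ of the state depends only on $u_\iota$, and vanishes if $u_\iota=0$.

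Finally, fix $k_0\ge1$ such that all the controls $u_{1,1/n}$, $u_{2,1/n}$, and $v_{2,1/n}$ are bounded by $2^{k_0}$.

\subsection{Proof of Theorem \ref{lower}.i}
Given a small $\eps$, choose $n$ with $1/(n+1)<\eps\le1/n=:\mu$. Let $u$ have component $2^{-k_0}u_{1,\mu}$ in $H_{(1,n,k_0)}$, and let all its other components vanish. By \eqref{block},
$$
\|y^u_\mu-S(u)\|_{H^\sigma}\ge2^{-k_0}c_0\,r_\sigma(\mu).
$$
To pass from $\mu$ to $\eps$, test the difference of the two equations \eqref{EL} with $z=y^u_\eps-y^u_\mu$. The boundary conditions and monotonicity give
$$
\mu\|\dot z\|_{L^2}^2\le(\mu-\eps)\int_0^T(\dot y^u_\eps,\dot z)\,\d t.
$$
Hence $\|\dot z\|_{L^2}\le M(\mu-\eps)/\mu\le M\eps$. Since $z(0)=0$, we get $\|z\|_{H^\sigma}\le c\eps=o(r_\sigma(\eps))$. As $r_\sigma(\mu)/r_\sigma(\eps)\to1$, the claim follows.

\subsection{Proof of Theorem \ref{lower}.ii}
Take $n=\lceil T/\delta\rceil$. Let $u$ and $v$ have components $2^{-k_0}u_{2,1/n}$ and $2^{-k_0}v_{2,1/n}$ in $H_{(2,n,k_0)}$, and let their other components vanish. By Subsection~\ref{variant},
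$$
\|u-v\|_{L^2}^2\le T/n\le\delta,\qquad\|S(u)-S(v)\|_{H^\sigma}\ge2^{-k_0}c_0\,r_\sigma(1/n).
$$
It remains to note that $r_\sigma(1/n)/r_\sigma(\delta)\to T^{-(1-\sigma)/2}$ as $\delta\to0$.

\subsection{Proof of Theorem \ref{lower}.iii}\label{single}
Choose an increasing sequence of integers $n_k\ge n_0$ such that $\eps_k=1/n_k$ satisfies $\eps_k<\eps_0$ and $g(\eps_k)\le4^{-k}$. Let $\bar u$ have component $2^{-k}u_{1,\eps_k}$ in $H_{(1,n_k,k)}$ for each $k\ge1$, and let its other components vanish. This series converges uniformly, so $\bar u$ is continuous. Projecting onto $H_{(1,n_k,k)}$ and using \eqref{block}, we obtain
\begin{equation}\label{blowup}
\frac{\|y^{\bar u}_{\eps_k}-S(\bar u)\|_{H^\sigma}}{g(\eps_k)\,r_\sigma(\eps_k)}\ge\frac{2^{-k}c_0}{g(\eps_k)}\ge2^kc_0\to\infty.
\end{equation}

\section{Optimal control: proof of Theorem \ref{control}}\label{sec:control}

\subsection{Proof of Theorem \ref{control}.i}
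Let $\Delta_\eps=\sup_{u\in U}\|y^u_\eps-S(u)\|_{H^\sigma}$. By (A3),
$$
|J(y^u_\eps,u)-J(S(u),u)|\le L\Delta_\eps\quad\forall u\in U.
$$
Hence $|V-V_\eps|\le L\Delta_\eps$ and
$$
V\le J(S(u_\eps),u_\eps)\le V_\eps+L\Delta_\eps\le V+2L\Delta_\eps.
$$
By Theorem~\ref{upper}.ii, $\Delta_\eps=o(r_\sigma(\eps))$.

\subsection{Proof of Theorem \ref{control}.ii}
Let $\bar u$ and $\eps_k$ be as in Subsection~\ref{single}, and put $\bar y=S(\bar u)$. By \eqref{blowup} and the uniform boundedness principle, there is a continuous linear functional $\ell$ on $H^\sigma$ such that, along a subsequence,
\begin{equation}\label{ell}
\frac{d_{\eps_k}}{g(\eps_k)\,r_\sigma(\eps_k)}\to+\infty,\qquad\text{where } d_\eps=\ell(y^{\bar u}_\eps-\bar y).
\end{equation}
Note that $d_0=0$ and that $d_\eps\to0$ by Theorem~\ref{upper}.

Let $\zeta$ be a unit vector in $H_{(2,n_0,1)}$. The control $\bar u$ and all its states vanish in this summand. We may therefore compose $\ell$ with the projection onto the orthogonal complement of the summand, without changing $d_\eps$. Define
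$$
U=\{\bar u+s\zeta\ :\ |s|\le1\}
$$
and
$$
J(y,u)=\Big|\frac1T\int_0^T(u,\zeta)\,\d t-\ell(y-\bar y)\Big|+\big|1-\ell(y-\bar y)\big|.
$$
This target is nonnegative, convex, and Lipschitz continuous on $H^\sigma\times L^2$, so (A3) holds. By Subsection~\ref{sum}, the parameter $s$ affects only the component of the state that $\ell$ ignores. Thus
$$
J\big(y^{\bar u+s\zeta}_\eps,\bar u+s\zeta\big)=|s-d_\eps|+|1-d_\eps|\quad\forall\eps\in[0,\eps_0),\ |s|\le1.
$$
The right-hand side has a unique minimizer $s\in[-1,1]$. For $\eps=0$ we find the optimal control $\bar u$ and the value $V=1$. For small $\eps>0$ we find $u_\eps=\bar u+d_\eps\zeta$ and
$$
V-V_\eps=d_\eps,\qquad J(S(u_\eps),u_\eps)-V=|d_\eps|,\qquad\|u_\eps-\bar u\|_{L^2}=T^{1/2}|d_\eps|.
$$
Finally, the penalty in \eqref{Pel} vanishes at $(y^{u_\eps}_\eps,u_\eps)$. Hence $V_{\eps\lambda}\le V_\eps$, and $V-V_{\eps\lambda}\ge d_\eps$ for every $\lambda>0$. All four claims now follow from \eqref{ell}.

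\end{document}
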